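# TIME REVERSAL OF SINGLE-INDEX AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single-index autoregression is a stationary time series whose predictive density depends on the past through one linear combination of $d$ lagged values. We ask when such a series, read backwards, is again single-index. For $d\ge2$, coprime active lags and a positive continuous transition density on an interval, we show that this happens in exactly five families. No moment or differentiability conditions are imposed, and the backward index and density are arbitrary. We also identify the time-reversible members. As a consequence, a reversible model of this kind with $d\geq3$ and finite variance must be Gaussian if its lag-one autocorrelation is strictly the largest in modulus. Outside the five families, and when the mutual information between an observation and its past is finite, the optimised Kullback-Leibler criterion is strictly better forwards than backwards. With summable strong mixing coefficients, this gives a consistent rule for the direction of time that uses only bivariate histograms.

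## 1 Introduction

One way to estimate a conditional law with many explanatory variables is to condition on a single, well chosen, linear combination of them (Hall and Yao 2005, Yin and Cook 2005, Fan et al 2009). Rosemarin (2012) develops this approach for the predictive density of a stationary series $\{Z_t\}$. The density of $Z_t$ given $X_t=(Z_{t-1},\dots,Z_{t-d})^T$ is replaced by its density given $\theta^TX_t$, and $\theta$ is selected by the Kullback-Leibler (K-L) criterion.

The same procedure can be run on the reversed series. The unrestricted conditional density carries equal information in the two directions, and the best linear predictor has equal mean squared error. A single index need not share this symmetry. Suppose that one index describes the series exactly in forward time. When does one index also describe it in backward time? We call such a series *two-sided*. Every time-reversible single-index autoregression is two-sided, so the question includes that of reversibility.

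For linear models the corresponding theory is well developed. Weiss (1975) showed that a reversible linear autoregression is Gaussian, and Hallin, Lefèvre and Puri (1988) and Chan, Ho and Tong (2006) treated general and multivariate linear processes. Peters et al (2009) and Bauer, Schölkopf and Peters (2016) used the failure of a backward linear representation to infer the direction of time. Among nonlinear models, Darolles, Gouriéroux and Jasiak (2006) characterised reversibility for first-order compound autoregressions. Bacallado (2011) gives a general cycle criterion for higher-order chains on finite sets. We know of no classification in which the whole conditional density is an unspecified function of an index. Our work makes three contributions.

First, we characterise the two-sided series of every order $d\geq2$, assuming a positive continuous transition density and coprime active lags. Besides the Gaussian autoregressions there are four nonparametric families. Two of them contain irreversible processes whose backward coefficients are not the mirror image of the forward ones.

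Second, we determine which of these series are reversible. Weiss's conclusion fails in the single-index class, but in every counterexample some block of consecutive values has a law that is invariant under a cyclic shift, up to reflection. This forces a symmetry on the correlogram.

Third, when the predictive information is finite, the five families are exactly the cases in which the optimised K-L criterion has the same value in both directions. In all other cases it points forwards.

Some of the constructions have antecedents. Stationary models built from exchangeable laws and Gibbs samplers appear in Pitt, Chatfield and Walker (2002) and Mena and Walker (2005). Our second family is a sampler for an auto-model of Besag (1974), and mirror-symmetric delays were used to obtain Gibbs laws for neural networks by Herz, Li and van Hemmen (1991). The main point here is that the list is exhaustive. The proof starts from mixed derivatives of a log-density, as in Arnold, Castillo and Sarabia (1999) and Zhang and Hyvärinen (2009). The resulting functional equations involve Gaussian convolutions, and we handle them by a coupling argument that exploits stationarity (Lemma 6).

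Section 2 sets out the model and the criterion, Section 3 states the results, and Section 4 gives examples. The theorems are proved in Appendix A, using three lemmas from Appendix B.

## 2 Model and Criterion

Let $\{Z_t\}_{t\in\mathbb Z}$ be strictly stationary with values in an open interval $\mathbb S$, which may be unbounded. For $a\in\mathbb R^k$ put $\mathbb S_a=\{a^Tx:x\in\mathbb S^k\}$. We suppose that the conditional density of $Z_t$ given its entire past is

$$p(y\,|\,\theta^TX_t),\qquad \theta=(\theta_1,\dots,\theta_d)^T. \tag{1}$$

The length of $\theta$ is left free. A lag $j$ is *active* if $\theta_j\ne0$, and $s$ denotes the smallest active lag.

The reversed series is again Markov of order $d$. We call $\{Z_t\}$ *two-sided* if, for some non-zero $\eta=(\eta_0,\dots,\eta_{d-1})^T$ and some measurable family of densities $q$, the conditional density of $Z_{t-d}$ given $Z_{t-d+1},\dots,Z_t$ is

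$$q\Big(y\,\Big|\,\sum_{j=0}^{d-1}\eta_jZ_{t-j}\Big). \tag{2}$$

We call it *reversible* if $\{Z_t\}$ and $\{Z_{-t}\}$ have the same law.

Minimising the K-L divergence over the index amounts to maximising the mutual information $I(\cdot\,;\cdot)$ between the observation and the index. For a fixed number of lags $L\ge d$, the optimised forward and backward criteria are

$$J_+=\sup_{\|\vartheta\|=1}I\Big(Z_0;\sum_{j=1}^L\vartheta_jZ_{-j}\Big),\qquad J_-=\sup_{\|\vartheta\|=1}I\Big(Z_0;\sum_{j=1}^L\vartheta_jZ_{j}\Big). \tag{3}$$

To estimate them from $Z_1,\dots,Z_n$, fix a dense sequence of unit vectors $\vartheta^1,\vartheta^2,\dots$, and cut the line into cells at the points $i2^{-k}$, $|i|\le k2^k$. Let $\widehat I_k^{\pm}(\vartheta)$ be the mutual information of the empirical two-way table formed by the cell of the observation and the cell of the corresponding index. Set

$$\widehat J_\pm=\max_{i\le k}\widehat I_k^\pm(\vartheta^i),\qquad k=k_n\to\infty,\quad k_n=O(\log\log n).$$

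## 3 Main Results

We make the following assumptions.

(A1) Model (1) holds with $p$ positive and continuous on $\mathbb S\times\mathbb S_\theta$. Each $p(\cdot|u)$ is a probability density, and these densities are not all equal.

(A2) $d\ge2$, $\theta_d\ne0$, and the active lags have greatest common divisor one.

Condition (A2) only removes redundancy. A first-order chain is always two-sided, and if the active lags have greatest common divisor $e>1$, the series interlaces $e$ independent copies of a series of order $d/e$. Note that (A2) implies $s<d$.

Below, $v,w,g$ are positive continuous functions and $\rho\in\{-1,1\}$. The condition $v(\rho y)=v(y)$ is understood to include $\rho\mathbb S=\mathbb S$. Three of the families have the form

$$p(y|u)=\frac{v(y)\,w(y+u)}{g(u)},\qquad \log w\text{ not a polynomial of degree at most two}. \tag{4}$$

For these we write

$$g^*(u)=\int_{\mathbb S}v(y)\,w(\theta_dy+u)\,dy,\qquad u\in\mathbb S_{(1,\theta_1,\dots,\theta_{d-1})}.$$

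**Theorem 1** *Let (A1)-(A2) hold. The series is two-sided if and only if, after adding a constant to it and multiplying $\theta$ by a non-zero constant, one of the following holds.*

*(F1) Gaussian autoregression: $p(\cdot|u)$ is normal, with mean affine in $u$ and constant variance.*

*(F2) Exponential family: $p(y|u)=v(y)e^{yu}/g(u)$, with $v(\rho y)=v(y)$ and $\theta_j=\rho\,\theta_{d+s-j}$ for $s\le j\le d$.*

*(F3) Quadratic log-normaliser: (4) holds with $g(u)=e^{\alpha u^2/2}$, $\alpha\neq0$, $v(\rho y)=v(y)$, $\theta_d=\rho$, and $\theta_j=\rho\,\theta_{d-j}$ for $0<j<d$.*

*(F4) Geometric coefficients: (4) holds with $\theta_j=\kappa^j$ for some $\kappa\neq0$, and $g^*(u)=g(\kappa u)$ almost everywhere.*

*(F5) Independent blocks: (4) holds with $\int v=1$, $g=1$, and $g^*=1$ almost everywhere.*

The stationary laws are explicit. In (F2), a block of $m=d+s$ consecutive values has density proportional to

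$$\prod_{i=1}^m v(x_i)\,\exp\Big(\sum_{i<j}\theta_{j-i}x_ix_j\Big), \tag{5}$$

where $\theta_j=0$ for $j>d$. In (F3), (F4) and (F5) the density of $X_t$ is proportional to, respectively,

$$\prod_{i=1}^d v(x_i)\exp\Big(\frac\alpha2\|x\|^2+\alpha\sum_{i<j}\theta_{j-i}x_ix_j\Big),\qquad g(\theta^Tx)\prod_{i=1}^d v(x_i),\qquad \prod_{i=1}^d v(x_i). \tag{6}$$

Conversely, a transition density in one of these families has a stationary solution whenever the corresponding function is integrable. Families (F3)-(F5) link $v$ and $w$ through linear integral equations. We give solutions in Section 4, but do not parametrise all of them.

For most coefficient vectors the theorem leaves very little room. Suppose that $d\ge3$, that consecutive values are not independent, and that

$$|\theta_1|\notin\{0,|\theta_{d-1}|,|\theta_d|\},\qquad \theta_2^2\neq\theta_1\theta_3 .$$

Then only (F1) is possible, whatever the form of $p$. The next theorem deals with reversibility.

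**Theorem 2** *Let (A1)-(A2) hold.*

*(i) The series is reversible if and only if it belongs to (F1) or (F2), or it belongs to one of (F3)-(F5) and satisfies, for some sign $\rho$,*

$$\theta_d=\rho,\qquad\theta_j=\rho\,\theta_{d-j}\quad(0<j<d),\qquad w(\rho x)=w(x).$$

*(ii) If it is reversible and not in (F1), there are an integer $m$ with $d\le m\le2d-1$ and a sign $\sigma$ such that, after adding a constant to the series,*

$$(Z_1,\dots,Z_m)\overset{\mathcal D}=(Z_2,\dots,Z_m,\sigma Z_1). \tag{7}$$

*(iii) Suppose that $d\ge3$, the variance is finite, and the autocorrelations satisfy $|r(1)|\neq|r(k)|$ for $2\le k\le2d-2$. Then the series is reversible if and only if it is a Gaussian autoregression.*

Part (iii) recovers Weiss's conclusion from a condition on the correlogram, with linearity as part of the conclusion. Finally, we return to the K-L criterion.

**Theorem 3** *Let (A1)-(A2) hold, and let $J=I(Z_0;X_0)$ be finite. Then $J_+=J\ge J_-$, with equality if and only if the series belongs to one of (F1)-(F5). If the strong mixing coefficients are summable, then $\widehat J_\pm\to_pJ_\pm$. In that case, outside the five families,*

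$$P(\widehat J_+>\widehat J_-)\to1 .$$

Reversing the data exchanges the two estimates. Thus, under these conditions, the larger estimate identifies the direction in which the model holds.

## 4 Examples

In this section $\mathbb S=\mathbb R$ and (A2) is assumed. The first two examples use the fact that in all five families $\partial_y\partial_u\log p(y|u)=H(y+u)$ for some distribution $H$. This $H$ is constant in (F1) and (F2), and non-constant otherwise.

**Example 1.** Let $Z_t=a(\theta^TX_t)+b(\theta^TX_t)\varepsilon_t$ be stationary, with standard normal innovations, $a$ and $b>0$ continuous, and $(a,b)$ non-constant. The mixed derivative is

$$-y\,(b^{-2})'(u)+(ab^{-2})'(u).$$

If this equals $H(y+u)$, then $H$ is affine and $(b^{-2})'$ is constant. Since $b^{-2}$ is positive on $\mathbb R$, $b$ is constant, and then $a$ is affine. So only the linear homoscedastic model is two-sided. In particular, no stationary solution of the nonlinear AR or ARCH specifications simulated by Rosemarin (2012) is two-sided.

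**Example 2.** Consider a linear autoregression whose innovations have a positive, continuous, non-normal density. The mixed derivative is non-constant, so two-sidedness would require (4) with $p(y|u)$ a function of $y+u$. Then $\log v$ and $\log g$ are affine. This excludes (F3), and makes the last two functions in (6) non-integrable. Hence the reversed series is not single-index for any index and any conditional density.

**Example 3.** Take $v(y)=e^{-y^4}$. Then (5) is integrable, so every coefficient pattern allowed in (F2) occurs. For (F3), let $\phi_\alpha$ be the $N(0,\alpha)$ density, $\alpha>0$, and put

$$\Lambda(x)=\int e^{xy}v(y)\,dy,\qquad w(u)=\int e^{xu}\,\frac{\phi_\alpha(x)}{\Lambda(x)}\,dx .$$

Fubini's theorem gives $\int v(y)w(y+u)\,dy=e^{\alpha u^2/2}$. The function $w$ is even, and $\log w$ is not quadratic because $\log\Lambda$ is not. The first function in (6) is integrable. So every pattern allowed in (F3) occurs in a reversible non-Gaussian series. For $d=2$ this covers every direction satisfying (A2).

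**Example 4.** For $\kappa=1$ the equation in (F4) is automatic, and $d+1$ consecutive values are exchangeable. For $|\kappa|\ne1$, let $v$ be an even positive continuous density whose characteristic function $\hat v$ vanishes at some $\omega>0$, and put

$$w(u)=1+\sum_{i=0}^db_i\cos(\omega\kappa^{-i}u).$$

The equation $g^*(u)=g(\kappa u)$ reduces to

$$b_{i+1}\hat v(\omega\kappa^{-i-1})=b_i\hat v(\omega\kappa^{d-i}),\qquad 0\le i<d.$$

These $d$ homogeneous equations in $d+1$ unknowns have a non-zero solution, which can be scaled so that $w\geq1/2$. The resulting series is two-sided and irreversible.

Similarly, $w(u)=1+\frac12\cos\omega u$ with $\hat v(\omega)=\hat v(\theta_d\omega)=0$ gives a member of (F5) for an arbitrary $\theta$.

The zeros of $\hat v$ in Example 4 cannot be avoided when $v$ is a density and $w$ is bounded. Let $Y_0,\dots,Y_d$ be independent with density $v$, and set $\psi(x)=Ew(\sum_j\kappa^jY_j+x)$. In (F4) we have $\psi(\kappa x)=\psi(x)$, so the continuous function $\psi$ is constant when $|\kappa|\neq1$. If $\hat v$ had no real zero, Wiener's Tauberian theorem would make $w$ constant. In (F5) the same theorem applies directly to $g=1$.

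## 5 Appendix A - Proofs of the Theorems

Throughout, $z=(z_0,\dots,z_d)$ stands for $(Z_t,\dots,Z_{t-d})$ and has density $\pi$. We write

$$z^+=(z_0,\dots,z_{d-1}),\qquad z^-=(z_1,\dots,z_d),\qquad z'=(z_1,\dots,z_{d-1}),$$

$$T=\sum_{j=1}^d\theta_jz_j,\qquad U=\sum_{j=0}^{d-1}\eta_jz_j,\qquad M=\sum_{j=1}^{d-1}\theta_jz_j .$$

Let $\mu$ be the common density of $z^+$ and $z^-$, and let $\theta',\eta'$ collect the coordinates $1,\dots,d-1$ of $\theta,\eta$. By (A2), $\theta'\ne0$. Coefficients outside their stated range are zero.

Derivatives are taken in the sense of distributions, and identities hold almost everywhere. We put $V=\log v$, $W=\log w$ and $A=\log g$, and likewise with tildes. We write $G_1\simeq G_2$ if $G_1(z)-G_2(z)=h(z^+)-h(z^-)$ for some locally integrable $h$. The rules for this relation are in Lemma 5.

**Proof of Theorem 1.**

*Sufficiency.* It is enough to find $\eta$, densities $q$ and a function $h$ with

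$$\log p(z_0|T)-\log q(z_d|U)=h(z^+)-h(z^-). \tag{8}$$

Indeed, (8) says that $e^{h(z^-)}p(z_0|T)=e^{h(z^+)}q(z_d|U)$. Integration over $z_d$ shows that $e^h$ is invariant. Lemma 4 then gives $\mu\propto e^h$, so $q$ is the backward density.

In (F1) and (F2) take $q=p$ and $\eta_j=\theta_{d-j}$. In (F1) the left side of (8) is a quadratic polynomial minus its mirror image, which is $\simeq0$ by Lemma 5(a). In (F2),

$$z_0T-z_dU=\sum_k\theta_k(z_0z_k-z_{d-k}z_d)\simeq0 .$$

Also $U=\rho\sum_j\theta_{j+s}z_j$ and $A(\rho u)=A(u)$, so $A(U)\simeq A(T)$. Hence (8) holds.

To obtain (5), let $h_m$ be its logarithm. For a block $\xi_0,\dots,\xi_m$ with $T=\sum_j\theta_j\xi_j$, we have

$$\log p(\xi_0|T)-\log p(\xi_m|\rho T)=h_m(\xi_0,\dots,\xi_{m-1})-h_m(\xi_1,\dots,\xi_m),$$

and the preceding argument applies to blocks of length $m$.

In (F3)-(F5) take $\eta=(1,\theta')$ and $q(y|u)=v(y)w(\theta_dy+u)/g^*(u)$. In (F3) we have $g^*=g$, by the symmetry of $v$. The factors $w$ cancel in (8), whose left side becomes

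$$V(z_0)-V(z_d)+\log g^*(U)-A(T).$$

Direct substitution shows that (8) holds with $e^h$ given by (6). For (F3) one uses

$$U^2-T^2=z_0^2-z_d^2+2\sum_{k=1}^{d-1}\theta_k(z_0z_k-z_{d-k}z_d)\simeq0 . \tag{9}$$

*Necessity.* The density $\mu$ is a mixture of the positive continuous $d$-step transition densities. It is therefore locally bounded away from zero, and $\log\mu$ is locally integrable. In particular the median of $Z_t$ is unique, and we translate the series to make it zero. Two-sidedness gives (8) with $h=\log\mu$. Thus $Q=\log q$ is locally integrable, as is $P=\log p$.

*Step 1: the mixed derivative.* Applying $\partial_0\partial_d$ to (8) gives

$$F:=\theta_dP_{yu}(z_0,T)=\eta_0Q_{yu}(z_d,U). \tag{10}$$

If $P_{yu}=0$, then $p$ factorises and does not depend on $u$, contrary to (A1). So $F\neq0$ and $\eta_0\ne0$.

We claim that $\eta'\neq0$. Otherwise the backward transition $q(z_d|\eta_0z_0)$ preserves the marginal density $f$ of $Z_t$. Then $f^{\otimes d}$ is invariant for the backward chain, and equals $\mu$ by Lemma 4. By (8), $p(z_0|T)$ is free of $z'$. Since $\theta'\neq0$, this contradicts (A1).

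By (10), the derivative of $F$ vanishes along the two subspaces $\{z_0=T=0\}$ and $\{z_d=U=0\}$. If $\eta'$ is not proportional to $\theta'$, these subspaces span $\mathbb R^{d+1}$, and $F$ is constant. If it is proportional, we can rescale $\theta$ and $\eta$ so that $\eta=(1,\theta')$. The subspaces then span the kernel of the form

$$c^Tz=z_0+T=U+\theta_dz_d,\qquad c=(1,\theta_1,\dots,\theta_d)^T,$$

so $F$ depends on $c^Tz$ alone. Integrating (10) leaves two cases.

*Case 1: $F$ is constant.* After rescaling $\theta$ and $\eta$,

$$P=V(y)+yu-A(u),\qquad Q=\tilde V(y)+yu-\tilde A(u). \tag{11}$$

Here $A$ and $\tilde A$ are logarithms of Laplace transforms, finite on the open intervals $\mathbb S_\theta$ and $\mathbb S_\eta$.

*Case 2: $F$ is not constant.* Then $\eta=(1,\theta')$ and, with $W''$ non-constant,

$$P=V(y)+W(y+u)-A(u),\qquad Q=\tilde V(y)+W(\theta_dy+u)-\tilde A(u). \tag{12}$$

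Integrating the first identity against a test function of $y$ shows that $A$ is continuous. Likewise $V$ is continuous, and hence so is $W$. It follows that $\tilde V$ and $\tilde A$ are locally integrable.

In both cases we may add a common constant to $\tilde V$ and $\tilde A$. In Case 2 we may also add an affine function to $W$. This adds the same affine function to $A$ and $\tilde A$, and changes $V$ and $\tilde V$ by linear terms.

*Step 2: the normalisers.* Put $B=z_0T-z_dU$ in Case 1 and $B=0$ in Case 2. Then (8) reads

$$\tilde A(U)-A(T)+B+V(z_0)-\tilde V(z_d)=\log\mu(z^+)-\log\mu(z^-). \tag{13}$$

Sum the shifts of (13) as in Lemma 5(b), and apply $\partial_0\partial_k$. For $1\le k\le d$ this gives

$$\sum_i\eta_i\eta_{i+k}\tilde A''\Big(\sum_j\eta_jz_{j-i}\Big)-\sum_i\theta_i\theta_{i+k}A''\Big(\sum_j\theta_jz_{j-i}\Big)+b_k=0, \tag{14}$$

where $b_k=\theta_k-\eta_{d-k}$ in Case 1 and $b_k=0$ in Case 2.

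Let $\ell=d-s$, and let $\tilde\ell$ be the largest $j$ with $\eta_j\neq0$. Both are at least one. If $\ell\ne\tilde\ell$, take $k=\max(\ell,\tilde\ell)$ in (14). Only one term of the two sums survives, so one of $A'',\tilde A''$ is constant. Taking $k=\min(\ell,\tilde\ell)$ then shows that the other is constant too.

If $\ell=\tilde\ell$, take $k=\ell$. Each sum has one term, with arguments $\sum_j\eta_jz_j$ and $\sum_j\theta_{j+s}z_j$. Unless these forms are proportional, both terms must be constant. We conclude that one of the following holds.

(a) $A''=\alpha$ and $\tilde A''=\tilde\alpha$ are constants.

(b) For some $\rho\ne0$, not yet known to be a sign, and after adjusting the additive constant in $\tilde A$,

$$\eta_j=\rho\,\theta_{j+s}\ \ \text{for all }j,\qquad \tilde A(\rho u)=A(u)+\tfrac12\lambda u^2+\lambda_1u . \tag{15}$$

In Case 2, moreover, $\lambda=0$.

We examine the four combinations in turn.

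*Step 3: Case 1(a).* The cumulant generating function of $p(\cdot|u)$ is $A(u+\tau)-A(u)$ for small $\tau$. It is quadratic, with constant leading coefficient and a linear coefficient affine in $u$. This is (F1).

*Step 4: Case 1(b).* Put $m=d+s$. Substituting (15) in (14) gives

$$\theta_k-\rho\,\theta_{m-k}+\lambda\sum_i\theta_i\theta_{i+k}=0$$

for $1\le k\le d$. For $d<k<m$ every term is zero.

Let $\xi_j=Z_{t-j}$, $\xi'=(\xi_1,\dots,\xi_{m-1})$ and $T=\sum_j\theta_j\xi_j$. By the Markov property in each direction, given $\xi'$ the variables $\xi_0$ and $\xi_m$ have densities $p(\cdot|T)$ and $q(\cdot|\rho T)$. Hence, for small $\tau$, (15) gives

$$E(e^{\tau\rho\xi_m}|\xi')=e^{\tilde A(\rho T+\rho\tau)-\tilde A(\rho T)}=E(e^{\tau(\xi_0+\lambda T)}|\xi')\,e^{\lambda_1\tau+\lambda\tau^2/2}.$$

Lemma 6 applies with $a=1$, $b=\rho$ and $\beta=\theta$. It shows that $\lambda=\lambda_1=0$, $\rho=\pm1$ and $\theta_k=\rho\theta_{m-k}$. It also shows that $\rho\xi_m$ and $\xi_0$ have the same conditional law, that is, $\tilde v(\rho y)=v(y)$.

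Now $\eta_{d-k}=\theta_k$, so $B\simeq0$, and $\tilde A(U)\simeq A(T)$ by (15). From (13) we get $V(z_0)\simeq\tilde V(z_0)$, so $\tilde V=V$ by Lemma 5(c). This is (F2).

For the remaining steps, note that in Case 2 the ratio $\pi(z)/\{v(z_0)\tilde v(z_d)w(c^Tz)\}$ is free of $z_0$ by the forward factorisation of $\pi$. It is free of $z_d$ by the backward one. Thus

$$\pi(z)=R(z')\,v(z_0)\,\tilde v(z_d)\,w(z_0+\theta_dz_d+M). \tag{16}$$

*Step 5: Case 2(b).* Put $\kappa=1/\rho$. Since $\eta=(1,\theta')$, (15) gives $\theta_s=\kappa$ and $\theta_{j+s}=\kappa\theta_j$ for $0<j<d$. Every active lag is therefore a multiple of $s$. By (A2), $s=1$ and $\theta_j=\kappa^j$.

Write $\tilde A(u)=A(\kappa u)+\gamma u$. Since $A(\kappa U)\simeq A(T)$, (13) and Lemma 5(c) give

$$\tilde V(y)=V(y)+\gamma(1+\kappa+\dots+\kappa^{d-1})y .$$

Adding $\delta x$ to $W(x)$ changes $\gamma$ by $\delta(1-\kappa)$. So if $\kappa\ne1$ we may take $\gamma=0$.

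If $\kappa=1$, then (16) is $e^{\gamma dz_d}$ times a positive function symmetric in $(z_0,z_d)$. It follows that $E(\arctan z_d-\arctan z_0)$ has the sign of $\gamma$. Stationarity forces $\gamma=0$.

In either event $q(y|u)=v(y)w(\kappa^dy+u)/g(\kappa u)$. Since $q$ integrates to one, we obtain (F4).

*Step 6: Case 2(a).* Normalise so that $A(u)=\alpha u^2/2$ and $\tilde A(u)=\tilde\alpha u^2/2+\lambda_1u$. Equation (14) becomes

$$\tilde\alpha\sum_i\eta_i\eta_{i+k}=\alpha\sum_i\theta_i\theta_{i+k},\qquad 1\le k\le d . \tag{17}$$

Taking $k=\ell$ and $k=\tilde\ell$ shows that $\alpha$ and $\tilde\alpha$ vanish together.

Suppose that they vanish. The left side of (13) is then a sum of functions of single coordinates. By Lemma 5(a) it differs from a function of $z_0$ by $h_0(z^+)-h_0(z^-)$, where $h_0$ is also such a sum. By Lemma 5(c), $\log\mu-h_0$ is constant. So $\mu$ is a product density, and $\mu=f^{\otimes d}$ by stationarity.

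The right side of (13) is now $\log f(z_0)-\log f(z_d)$. As $\eta'\ne0$, we get $\lambda_1=0$ and $v=\tilde v\propto f$. Moving the constant of proportionality into $w$ gives (F5).

Suppose finally that $\alpha\tilde\alpha\ne0$. For $x\in\mathbb S_{\theta'}$ define

$$G(x)=\iint v(y)\tilde v(y')w(y+\theta_dy'+x)\,dy\,dy'.$$

Integrating in the two possible orders gives

$$G(x)=\int\tilde v(y')e^{A(\theta_dy'+x)}dy'=\int v(y)e^{\tilde A(y+x)}dy . \tag{18}$$

By (16), $R(z')G(M)$ is the density of $z'$, so $G$ is finite almost everywhere. Since $e^{-\alpha x^2/2}G(x)$ is a Laplace transform, $G$ is finite throughout $\mathbb S_{\theta'}$.

At $x=M$, the two integrands in (18), divided by $G(M)$, are the conditional densities of $z_d$ and $z_0$ given $z'$. Hence, for small $\tau$,

$$E\big(e^{A(T+\tau)-A(T)}\big|z'\big)=\frac{G(M+\tau)}{G(M)}=E\big(e^{\tilde A(U+\tau)-\tilde A(U)}\big|z'\big).$$

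Put $\lambda=\tilde\alpha-\alpha$, and recall that $T=\theta_dz_d+M$ and $U=z_0+M$. The last identity becomes

$$E(e^{\tau\alpha\theta_dz_d}|z')=E(e^{\tau(\tilde\alpha z_0+\lambda M)}|z')\,e^{\lambda_1\tau+\lambda\tau^2/2}.$$

With $\beta=\theta'$, equation (17) reads

$$\tilde\alpha\beta_k-\alpha\theta_d\beta_{d-k}+\lambda\sum_i\beta_i\beta_{i+k}=0,\qquad0<k<d .$$

Lemma 6 applies with $m=d$, $a=\tilde\alpha$ and $b=\alpha\theta_d$. It gives $\tilde\alpha=\alpha$, $\lambda_1=0$, $\theta_d=\rho=\pm1$ and $\theta_k=\rho\theta_{d-k}$ for $0<k<d$. Equality of the conditional laws of $\rho z_d$ and $z_0$ gives $\tilde v(\rho y)=v(y)$. By (9), (13) and Lemma 5(c), $\tilde V=V$. This is (F3). ■

**Proof of Theorem 2.** (i) A reversible series is two-sided, so it belongs to one of the five families. In (F1) and (F2) we found $q=p$ and $\eta_j=\theta_{d-j}$, which is reversibility.

By (6), the ratio $\pi(z)/w(c^Tz)$ is proportional to $\prod_{j=0}^dv(z_j)$ in (F4) and (F5). In (F3) it is proportional to this product times

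$$\exp\Big(\frac\alpha2\|z'\|^2+\alpha\sum_{0<i<j<d}\theta_{j-i}z_iz_j-\frac\alpha2M^2\Big).$$

Each of these functions is unchanged when the coordinates of $z$ are reversed. A stationary chain of order $d$ is reversible exactly when $\pi$ has this symmetry. So reversibility is equivalent to $w(c^Tz)=w(\bar c^Tz)$, where $\bar c$ is $c$ reversed. As $w$ is not constant, this holds exactly when $\bar c=\rho c$ and $w(\rho x)=w(x)$. Here $\rho=\pm1$, because $\bar c$ and $c$ have the same norm. This is the stated condition.

(ii) In (F2), the density (5) is invariant under $(x_1,\dots,x_m)\mapsto(x_2,\dots,x_m,\rho x_1)$, since $\theta_k=\rho\theta_{m-k}$. Here $m=d+s\le2d-1$. In (F3) the same holds for the first density in (6), with $m=d$. In (F5) take $m=d$ and $\sigma=1$.

In (F4), part (i) forces $\kappa=\pm1$, and we take $\sigma=1$. If $\kappa=1$, then $\pi$ is exchangeable, and we take $m=d+1$. If $\kappa=-1$, a cyclic shift of a block of even length changes the sign of its alternating sum. For odd $d$, $w$ is even by (i), so $\pi$ is invariant and we take $m=d+1$. For even $d$, the equation in (F4) says that $g$ is even, so $\mu$ is invariant and we take $m=d$.

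(iii) Comparing the last two coordinates in (7) gives $r(1)=\sigma r(m-1)$. For $d\ge3$ we have $2\le m-1\le2d-2$, which the hypothesis rules out. Only (F1) remains, and it is reversible by (i). ■

**Proof of Theorem 3.** Put $\tilde X=(Z_1,\dots,Z_L)^T$. The chain rule and stationarity give

$$I(Z_0;\tilde X)=\sum_{k=1}^LI(Z_0;Z_k|Z_1,\dots,Z_{k-1})=I(Z_0;Z_{-1},\dots,Z_{-L})=J .$$

Hence $J_\pm\le J$ by data processing. Model (1) gives $J_+=J$, and (2), when it holds, gives $J_-=J$.

Conversely, suppose that $J_-=J$. For an orthogonal matrix $O$ with first row $\vartheta^T$, let $\varpi_O(y,x)$ be the density of $(Z_0,O\tilde X)$. For a joint density $\varpi$, let $\Pi\varpi$ be the product of its conditional density $\varpi(y|x_1)$ and its marginal $\varpi(x)$. By Pinsker's inequality,

$$J-I(Z_0;\vartheta^T\tilde X)=\int\varpi_O\log\frac{\varpi_O}{\Pi\varpi_O}\ge\frac12\|\varpi_O-\Pi\varpi_O\|_1^2 .$$

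The map $O\mapsto\varpi_O$ is continuous in $L^1$. The triangle inequality gives $\|\Pi\varpi-\Pi\varpi'\|_1\le3\|\varpi-\varpi'\|_1$. So the right side is continuous on the compact orthogonal group, and it must vanish at some $O$.

The conditional density of $Z_0$ given $\tilde X$ then depends only on $\vartheta^T\tilde X$. By the Markov property it is also free of $Z_{d+1},\dots,Z_L$. If $\vartheta_j\neq0$ for some $j>d$, it would be free of $\tilde X$ altogether, whereas $J>0$ by (A1). Thus (2) holds, and Theorem 1 applies.

For consistency, let $I_k^\pm(\vartheta)$ be the population version of $\widehat I_k^\pm(\vartheta)$. It is continuous in $\vartheta$, since the finite-dimensional laws have densities. The partitions are nested and generate the Borel sets, so $I_k^\pm(\vartheta)$ increases to the mutual information in (3) as $k\to\infty$. Therefore $\max_{i\le k}I_k^\pm(\vartheta^i)\to J_\pm$.

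With summable mixing coefficients, every empirical cell frequency has variance $O(n^{-1})$, uniformly over cells and directions. The number of frequencies involved is bounded by a power of $\log n$, and $x\log x$ is Hölder continuous of order $1/2$ on $[0,1]$. Hence

$$\max_{i\le k}|\widehat I_k^\pm(\vartheta^i)-I_k^\pm(\vartheta^i)|\to_p0,$$

which completes the proof. ■

## 6 Appendix B - Technical Lemmas

The first lemma is the usual uniqueness property of an invariant measure.

**Lemma 4** *Suppose that some power of a Markov kernel on $\mathbb S^k$ has an almost everywhere positive transition density. Let $\mu$ be an invariant probability density, and let $\mu_*$ be a positive, almost everywhere finite, invariant density. Then $\mu_*\propto\mu$.*

**Proof.** Fix $C>0$. The kernel maps $\min(\mu,C\mu_*)$ to a function that is no larger and has the same finite integral. So this minimum is invariant, and hence so is $(\mu-C\mu_*)_+$. The latter is therefore either zero almost everywhere or positive almost everywhere. As $C$ is arbitrary, $\mu/\mu_*$ is constant. ■

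The second lemma collects the rules for $\simeq$.

**Lemma 5** *(a) Let $\varphi$ be a locally integrable function of $k+1\le d$ variables. Then $\varphi(z_i,\dots,z_{i+k})\simeq\varphi(z_0,\dots,z_k)$ for $0\le i\le d-k$, with $h$ a sum of shifts of $-\varphi$.*

*(b) If $G\simeq0$, then $\sum_{i=-d}^0G(z_i,\dots,z_{i+d})$ does not depend on $z_0$.*

*(c) If $h(z^+)-h(z^-)=\varphi(z_0)$, then $h$ is constant and $\varphi=0$.*

**Proof.** Parts (a) and (b) follow by telescoping. The sum in (b) equals $h(z_{-d},\dots,z_{-1})-h(z_1,\dots,z_d)$. In (c), $h(z^-)=h(z^+)-\varphi(z_0)$ is free of $z_d$, so $h$ does not depend on its last argument. Then $h(z^+)$ is free of $z_{d-1}$, and hence so is $h(z^-)$. Continuing in this way removes every argument. ■

The last lemma shows that, under a constraint on the coefficients, the conditional laws at the two ends of a stationary block cannot differ by a non-degenerate Gaussian convolution.

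**Lemma 6** *Let $\xi_0,\dots,\xi_m$, $m\ge2$, be non-degenerate random variables with unique median zero, and suppose that $(\xi_0,\dots,\xi_{m-1})$ and $(\xi_1,\dots,\xi_m)$ have the same law. Put $\xi'=(\xi_1,\dots,\xi_{m-1})$ and $M=\sum_{j=1}^{m-1}\beta_j\xi_j$, with $\beta\ne0$. Let $a,b\neq0$ and $\lambda,\lambda_1$ be constants such that*

$$a\beta_k-b\beta_{m-k}+\lambda\sum_i\beta_i\beta_{i+k}=0,\qquad0<k<m. \tag{19}$$

*Suppose also that almost surely, for all $\tau$ in a neighbourhood of zero that may depend on $\xi'$,*

$$E(e^{\tau b\xi_m}|\xi')=E(e^{\tau(a\xi_0+\lambda M)}|\xi')\,e^{\lambda_1\tau+\lambda\tau^2/2}<\infty. \tag{20}$$

*Then $\lambda=\lambda_1=0$, the ratio $\rho=b/a$ is $\pm1$, and $\beta_k=\rho\beta_{m-k}$. Moreover, $\rho\xi_m$ and $\xi_0$ have the same conditional law given $\xi'$.*

**Proof.** Suppose that $\lambda\ne0$, and let $N$ be an independent standard normal variable.

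If $\lambda>0$, (20) shows that $b\xi_m$ has the same conditional law as $a\xi_0+\lambda M+\lambda_1+\sqrt\lambda N$. We redefine $b\xi_m$ to equal this variable. If $\lambda<0$, we instead redefine $\xi_0$ by $a\xi_0+\lambda M=b\xi_m-\lambda_1+\sqrt{-\lambda}\,N$. Neither operation changes the law of $(\xi_0,\xi')$ or of $(\xi',\xi_m)$. So these two blocks still have the same law, and now

$$D=a\xi_0-b\xi_m+\lambda M$$

is normal and independent of $\xi'$.

We next use $\simeq$ for polynomials in $\xi_0,\dots,\xi_m$, so that $\xi_i\xi_{i+k}\simeq\xi_0\xi_k$ for $k<m$. We have

$$M^2\simeq\|\beta\|^2\xi_0^2+2\sum_{k\ge1}\xi_0\xi_k\sum_i\beta_i\beta_{i+k}.$$

Together with (19), this gives

$$DM\simeq\sum_{k=1}^{m-1}(a\beta_k-b\beta_{m-k})\xi_0\xi_k+\lambda M^2\simeq\frac\lambda2\big(M^2+\|\beta\|^2\xi_0^2\big).$$

Hence there is a quadratic form $h$ for which the following polynomial identity holds:

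$$\Delta:=h(\xi_0,\dots,\xi_{m-1})-h(\xi_1,\dots,\xi_m)=M^2+\|\beta\|^2\xi_0^2-\frac2\lambda DM. \tag{21}$$

Completing the square gives $\Delta\ge\|\beta\|^2\xi_0^2-D^2/\lambda^2$. In particular, the negative part $\Delta^-$ is integrable.

Let $\Delta_K$ be the difference obtained by truncating both values of $h$ in (21) at $\pm K$. The two values have the same law, so $E\Delta_K=0$. Also $\Delta_K$ lies between $0$ and $\Delta$. Thus

$$E\Delta_K^+=E\Delta_K^-\le E\Delta^-<\infty,$$

and Fatou's lemma gives $E\Delta^+<\infty$. It follows that $E\xi_0^2<\infty$.

We may now apply the polynomial identity (21) to the centred variables and take expectations. Since $D$ and $M$ are independent, we obtain

$$0=\operatorname{Var}M+\|\beta\|^2\operatorname{Var}\xi_0,$$

which is impossible. Therefore $\lambda=0$.

Equation (19) now reads $a\beta_k=b\beta_{m-k}$. Taking norms gives $|a|=|b|$, so $\rho=\pm1$ and $\beta_k=\rho\beta_{m-k}$. By (20), $\rho\xi_m$ and $\xi_0+\lambda_1/a$ have the same conditional law, and hence the same unconditional law. Comparing medians gives $\lambda_1=0$. ■
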